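# EXACT CONDITIONS FOR STRONG CONSISTENCY AND ALMOST SURE RATES OF REGRESSION ESTIMATORS BY DELTA SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delta sequence estimators of a regression function on $[0,1]$ are studied for fixed designs and i.i.d. errors with an arbitrary nondegenerate law of mean zero. Let the smoothing index $m(n)\le n$ be nondecreasing and unbounded, and let $\rho_n$ be nonincreasing. Two explicit series decide whether the random part of the error is $o(\rho_n)$ with probability one for all delta sequences in Isogai's class and all designs of mesh $O(1/n)$. Taking $\rho_n=1$ characterizes strong consistency. If $m(n)\log n=O(n)$, the same series settle the rate $O(\rho_n)$. If eventually $m(Kn)>m(n)$ for some $K$, the criterion remains necessary for the class on the equidistant design, where it can be strictly stronger than what compactly supported kernels require.

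*Key words and phrases:* Fixed design regression, delta sequences, strong consistency, almost sure rates, necessary and sufficient conditions.

## 1. Introduction

In fixed design regression a bounded function $g$ on $J=[0,1]$ is to be recovered from
$$Y_i=g(x_i)+Z_i,\qquad i=1,\dots,n.$$
The known points $0=x_0\le x_1<\dots<x_n\le x_{n+1}=1$ may change with $n$, and $\gamma(n)$ denotes their largest spacing. The variables $Z,Z_1,Z_2,\dots$ are i.i.d., and we assume only that
$$E|Z|<\infty,\qquad EZ=0,\qquad P(Z=0)<1. \tag{1.1}$$

Isogai (1990) introduced a class of estimators $g_{nm}$ built from delta sequences. His Theorem 3.2 shows that $g_{nm(n)}(x)\to g(x)$ with probability one (w.p.1) at continuity points of $g$ if
$$E|Z|^\alpha<\infty,\quad \gamma(n)=O(1/n),\quad m(n)=[n^q],\quad 0<q<\min(1-1/\alpha,\,1/2).$$

We replace these hypotheses by a necessary and sufficient condition. It covers every law satisfying (1.1), every nondecreasing unbounded $m(n)\le n$, and every nonincreasing rate for $g_{nm}-Eg_{nm}$. Coarser designs are also allowed, and the sufficiency holds uniformly in $m\le m(n)$. Necessity is proved in two forms: for one delta sequence with a peak of height of order $m$ and all designs, and for all delta sequences and the equidistant design. The second form assumes that eventually $m(Kn)>m(n)$ for some $K$. We do not claim necessity when both the delta sequence and the design are fixed.

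Kernel estimators for this model go back to Priestley and Chao (1972), and general weights were treated by Georgiev (1988). The closest earlier results are the strong laws for arrays of weights of Teicher (1985), Thrum (1987), Cuzick (1995), Li et al. (1995) and Bai and Cheng (2000). They pair prescribed moment conditions with prescribed normalizations. In particular, the range $q\le1-1/\alpha$ can already be obtained from Li et al. (1995). For moving averages, sharp results under moment conditions are due to Erdős and Rényi (1970), Lai (1974) and Lanzinger (1998). Moving averages do not determine the answer to our problem. Section 4 gives a law and a sequence $m(n)$ for which, on the equidistant design, all bounded kernels of compact support are strongly consistent and some delta sequence is not.

Several known ideas enter the proofs. The norm in Section 3 is a version of the functional of Latała (1997). Lemma 3.1 is the stopping argument of Hoffmann-Jørgensen (1974). Lemma 3.3 compares a random permutation with independent sampling, in the spirit of Hoeffding (1963); see also Barber (2024). Our second series is modelled on the random coding bound of Gallager (1965), and exponential series criteria for the ordinary strong law appear in Nagaev (1972).

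Section 2 describes the estimators and the criterion. The theorems are proved in Section 3, and Section 4 is devoted to examples.

## 2. Estimators by delta sequences

By a delta sequence we shall always mean a sequence of bounded measurable functions $\delta_m$ on $J\times J$ which meets the following condition of Isogai (1990).

**CONDITION A.** For every $x\in J$,

(i) $\sup_m\int_J|\delta_m(x,u)|\,du<\infty$;

(ii) $\int_J\delta_m(x,u)\,du\to1$;

(iii) $\int_J|\delta_m(x,u)|I(|u-x|>\eta)\,du\to0$ for all $\eta>0$;

(iv) $\sup_u|\delta_m(x,u)|=O(m)$.

With $A_i=(x_{i-1},x_i]$, the estimator and its random part are
$$g_{nm}(x)=\sum_{i=1}^nY_i\int_{A_i}\delta_m(x,u)\,du,\qquad R_{nm}(x)=g_{nm}(x)-Eg_{nm}(x).$$

Fix positive integers $m(n)\to\infty$ and positive numbers $b_n,\rho_n$ such that
$$1\le b_n\le n/m(n),\qquad p_n=b_n/n\ \text{ and }\ \rho_n\ \text{ are nonincreasing}. \tag{2.1}$$
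Put $c_n=b_n\rho_n$. A design is *admissible* if $m(n)\gamma(n)=O(1/b_n)$. In the principal case $m(n)$ is nondecreasing and $b_n=n/m(n)$, so that admissibility means $\gamma(n)=O(1/n)$.

A set $G\subset J$ is *regular* if A(i) and A(iv) hold uniformly on $G$ and there is $a>0$ with the following property. For all $m$ and $0<\eta<1$, the family $\{\delta_m(x,\cdot):x\in G\}$ contains an $\eta$-net for the $L^1$ distance with at most $(2m/\eta)^a$ members. Every single point is regular.

For $0<p\le1$ let
$$\phi_p(s)=\log\{1+p(\cosh s-1)\}.$$

**CONDITION S($\varepsilon$).** With $U_n=\phi_{p_n}\big(\min\{|Z|/(\varepsilon c_n),1\}\log n\big)$,
$$\sum_{n}P(|Z|>\varepsilon c_n)<\infty, \tag{2.2}$$
$$\sum_{n}\frac1n\,\min_{0\le\theta\le1}n^{-3\theta}\big(Ee^{\theta U_n}\big)^n<\infty. \tag{2.3}$$

The next condition is assumed only in Theorem 3.2.

**CONDITION B** (at $x$). There is $\kappa>0$ such that, for all large $m$, $\delta_m(x,\cdot)\ge\kappa m$ on some subinterval of $J$ of length $\kappa/m$.

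## 3. Consistency and rates

The letter $C$ denotes constants which depend neither on $n$ nor on $\varepsilon$. Let $(Z_i')$ be an independent copy of $(Z_i)$, and put $X_i=Z_i-Z_i'$ and $X=X_1$. Fix $\tau>0$ with $\pi_0=P(X>\tau)>0$.

For independent symmetric $V_i$ with partial sums $S_k$ and total sum $S$, and for $t>0$, we use Lévy's inequalities
$$P(\max_kS_k>t)\le P(|S|>t),\qquad P(\max_i|V_i|>t)\le2P(|S|>t).$$
We also use the contraction principle $P(|\sum\alpha_iV_i|>t)\le2P(|S|>t)$, where $\alpha_i\in[-1,1]$ may depend on $|V_i|$ (Ledoux and Talagrand (1991), Theorem 4.4).

**LEMMA 3.1.** *Let $S$ be a finite sum of independent variables bounded in absolute value by $\ell$, which are all nonnegative or all symmetric. If $\theta\ge0$ and $P(|S|>\ell)\le e^{-2\theta\ell}/2$, then $Ee^{\theta S}\le2e^{\theta\ell}$.*

PROOF. Put $\pi=P(|S|>\ell)$. For every $j\ge0$ we have $P(\max_{k>j}(S_k-S_j)>\ell)\le\pi$. In the symmetric case this is Lévy's inequality after the first $j$ terms are moved to the end. When the partial sums first exceed $(2r-1)\ell$, they are at most $2r\ell$. Induction therefore gives $P(\max_kS_k>(2r-1)\ell)\le\pi^r$. Hence $Ee^{\theta S}\le\sum_{r\ge0}e^{(2r+1)\theta\ell}\pi^r\le2e^{\theta\ell}$. ∎

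A *$p$-selector* takes the values $\pm1$ with probability $p/2$ each and is $0$ otherwise. Its cumulant generating function is $\phi_p$. Thus $\phi_p$ is even and convex, and $\phi_p(Ks)\ge K\phi_p(s)$ for $K\ge1$. We also have
$$|s|-\log(2/p)\le\phi_p(s)\le|s|,\qquad \phi_p(s)\ge\tfrac13p\min(s^2,1). \tag{3.1}$$

For $n\ge2$ and a finite vector $z$ define
$$\|z\|_n=\inf\Big\{t>0:\ \sum_i\phi_{p_n}(z_i\log n/t)\le\log n\Big\}.$$
This is a norm, and it is nondecreasing in each $|z_i|$. By convexity, for $K\ge1$ and $\theta>0$,
$$\sum_i\phi_{p_n}(\theta z_i)\le K\log n\quad\Longrightarrow\quad\|z\|_n\le K\theta^{-1}\log n. \tag{3.2}$$
Moreover,
$$\max_i|z_i|\le3\|z\|_n,\qquad \frac{\|z\|_n}{c_n}\le\frac kn\,\frac{\|z\|_k}{c_k}\quad(2\le n\le k). \tag{3.3}$$
The first inequality follows from (3.1) and $p_n\ge1/n$. For the second, convexity of $\cosh$ gives $\phi_{p_n}(sp_k/p_n)\le\phi_{p_k}(s)$. Also $\phi_{p_k}(s\log n)/\log n\le\phi_{p_k}(s\log k)/\log k$. Hence $\|z\|_n\le(p_n/p_k)\|z\|_k$, and it remains to use $\rho_n\ge\rho_k$.

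For an i.i.d. sequence $(V_i)$ put
$$W_n(V)=\frac{\|(V_1,\dots,V_n)\|_n}{c_n},\qquad w(V)=\inf\Big\{\varepsilon>0:\sum_jP(W_{2^j}(V)>\varepsilon)<\infty\Big\},$$
with $\inf\emptyset=\infty$. By (3.3), $W_n\le2W_k$ for $n\le k\le2n$. Consequently
$$\limsup_n W_n\le2w\ \text{ w.p.1},\qquad \sum_n\frac{P(W_n>\varepsilon)}n<\infty\ \Longrightarrow\ w\le2\varepsilon. \tag{3.4}$$
Conversely, the last series converges whenever $\varepsilon>2w$.

**LEMMA 3.2.** (i) *S($\varepsilon$) implies $w(Z)\le6\varepsilon$.*

(ii) *If $\varepsilon>6w(Z)$, then S($\varepsilon$) holds.*

(iii) *$w(Z)\le Cw(X)$.*

PROOF. Let $T_n$ be the sum of the $n$ copies of $U_n$ formed from $Z_1,\dots,Z_n$.

(i) By (3.2),
$$P(W_n(Z)>3\varepsilon)\le nP(|Z|>\varepsilon c_n)+P(T_n>3\log n).$$
By Markov's inequality the last probability is at most the minimum in (2.3). Now apply (3.4).

(ii) By (3.3) and (3.4), $\limsup|Z_n|/c_n<\varepsilon$ w.p.1. The Borel–Cantelli lemma gives (2.2).

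Put $\pi=P(T_n>\log n)$, so that $\pi\le P(W_n(Z)>\varepsilon)$. If $\pi\le1/2$, take the largest $\theta\le1$ with $\pi n^{2\theta}\le1/2$. Lemma 3.1 with $\ell=\log n$ yields
$$n^{-3\theta}Ee^{\theta T_n}\le2n^{-2\theta}\le4\pi+2n^{-2}.$$
If $\pi>1/2$, the same final bound holds with $\theta=0$. This proves (2.3).

(iii) There is an integer $D$ such that $P(|Z|>Ds)\le DP(|X|>s)$ for all $s\ge0$. For $s\le\tau$ it suffices that $D\pi_0\ge1$. For $s>\tau$ use $P(|Z|>s+\mu)\le2P(|X|>s)$, where $\mu$ is a median of $|Z|$.

Colour the indices independently and uniformly with $D$ colours. This splits $(Z_1,\dots,Z_n)$ into a sum of $D$ vectors. Each has independent coordinates whose absolute values are stochastically smaller than $D|X|$. Therefore $P(W_n(Z)>D^2\varepsilon)\le DP(W_n(X)>\varepsilon)$. ∎

**LEMMA 3.3.** *Let $V_1,\dots,V_n$ be i.i.d. and symmetric. If $|v_i|\le1$ and $\sum|v_i|\le np$, then*
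$$E\exp\Big\{\sum_iv_iV_i-\sum_i\phi_p(V_i)\Big\}\le1.$$

PROOF. Apply a uniform random permutation and independent random signs to the $V_i$. This changes neither their joint law nor the second sum. Put $h_i=\cosh V_i-1$. Given the $V_i$, the mean of the exponential of the first sum is
$$E_\sigma\prod_i\cosh(v_{\sigma(i)}V_i)\le E_\sigma\prod_i(1+|v_{\sigma(i)}|h_i),$$
where $\sigma$ is a uniform permutation. By Maclaurin's inequality, the average product of $r$ of the $|v_i|$ with distinct indices is at most $p^r$. Expanding the product, we obtain the bound $\prod(1+ph_i)=\exp\sum\phi_p(V_i)$. ∎

**THEOREM 3.1.** (Sufficiency) *Assume (1.1), (2.1) and S($\varepsilon$). For every delta sequence, admissible design and regular set $G$,*
$$\limsup_{n\to\infty}\rho_n^{-1}\max_{m\le m(n)}\sup_{x\in G}|R_{nm}(x)|\le C\varepsilon\quad\text{w.p.1}.$$
*If $\rho_n=1$ and S($\varepsilon$) holds for all $\varepsilon>0$, then $g_{nm(n)}(x)\to g(x)$ w.p.1 at each continuity point $x$ of $g$.*

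PROOF. Put $t_n=13\varepsilon c_n$. By Lemma 3.2 and (3.4), w.p.1 for all large $n$,
$$\|(Z_i)_{i\le n}\|_n\le t_n,\qquad\|(X_i)_{i\le n}\|_n\le2t_n. \tag{3.5}$$
In particular $\max_{i\le n}|Z_i|=O(n\rho_n)$. We may therefore replace each family $\{\delta_m(x,\cdot):x\in G\}$ by an $n^{-2}$-net, at a cost $o(\rho_n)$.

The weights $\int_{A_i}\delta_m$ are at most $C/b_n$ in absolute value, and their absolute sum is at most $C$. Hence it suffices to prove
$$\limsup_n c_n^{-1}\max_{v\in\mathcal V_n}\Big|\sum_iv_iZ_i\Big|\le C\varepsilon\quad\text{w.p.1}, \tag{3.6}$$
where $\mathcal V_n$ consists of at most $n^d$ vectors with $|v_i|\le1$ and $\sum|v_i|\le b_n$, and $d$ is fixed.

Lemma 3.3, applied to $X_i\log n/(2t_n)$, gives
$$P\Big(\|(X_i)_{i\le n}\|_n\le2t_n,\ \Big|\sum v_iX_i\Big|>2(d+3)t_n\Big)\le2n^{-d-2}.$$
Together with (3.5) this shows that, w.p.1 for all large $n$,
$$\max_{v\in\mathcal V_n}\Big|\sum v_iX_i\Big|\le2(d+3)t_n. \tag{3.7}$$

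It remains to remove the symmetrization. By (3.1) and (3.5), the sum $\sum_{i\le n}p_n\min(Z_i^2/t_n^2,1)$ is at most $3$ with probability tending to one. Its variance does not exceed its mean. Chebyshev's inequality thus gives $b_nE\min(Z^2,t_n^2)\le9t_n^2$ for large $n$. Since $c_k\le kc_n/n$ for $k\ge n$,
$$E(|Z|-\varepsilon c_n)^+\le\frac{\varepsilon c_n}n\sum_{k\ge n}P(|Z|>\varepsilon c_k)=o(t_n/n).$$
Clipping the $Z_i$ at $\pm t_n$ and centering, we obtain for large $n$ and all $v\in\mathcal V_n$
$$E\Big|\sum v_iZ_i\Big|\le3t_n+2b_nE(|Z|-t_n)^+\le4t_n.$$
Hence $P(|\sum v_iZ_i'|\le8t_n)\ge1/2$.

Consider the first pair $(n,v)$ with $n\ge n_0$, in a fixed enumeration, for which $|\sum v_iZ_i|>(2d+14)t_n$. Since $(Z_i')$ is independent of $(Z_i)$, the probability that such a pair exists is at most twice the probability that (3.7) fails for some $n\ge n_0$. This tends to $0$ as $n_0\to\infty$, which proves (3.6).

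For the last assertion, (3.3) and (3.5) give $\max_{i\le n}|Z_i|=o(b_n)$. So $b_n\to\infty$ and $m(n)\gamma(n)\to0$. Lemma 3.1 of Isogai (1990) states that $Eg_{nm(n)}(x)\to g(x)$ at continuity points of a bounded $g$ whenever $m(n)\to\infty$ and $m(n)\gamma(n)\to0$. ∎

**THEOREM 3.2.** (Necessity for a given delta sequence) *Assume (1.1) and (2.1), and let a delta sequence satisfy Condition B at $x$.*

(i) *If $R_{nm(n)}(x)=o(\rho_n)$ w.p.1 for every admissible design, then S($\varepsilon$) holds for all $\varepsilon>0$.*

(ii) *If $\liminf b_n/\log n>0$ and $R_{nm(n)}(x)=O(\rho_n)$ w.p.1 for every admissible design, then S($\varepsilon$) holds for some $\varepsilon>0$.*

PROOF. In this proof we realize $X_l$ as $Z_{2l-1}-Z_{2l}$. To the sample sizes $2^{j+3}\le n<2^{j+4}$ we attach the index set $B_j=\{l:2^j<l\le2^{j+1}\}$.

*Step 1.* Let $|v_{nl}|\le1$ and $\sum_{l\in B_j}|v_{nl}|\le Kb_n$ for large $n$, with $K$ fixed. We claim that w.p.1
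$$\sum_{l\in B_j}v_{nl}X_l=o(c_n)\ \text{ in case (i)},\qquad \sum_{l\in B_j}v_{nl}X_l=O(c_n)\ \text{ in case (ii)}. \tag{3.8}$$

Put $m=m(n)$ and $\beta=\kappa^2/(3K+3)$. Let $u_0$ be the left end of the middle third of the interval in Condition B. Space the first $2^{j+1}$ design points equally in $(0,u_0]$, ending at $u_0$. Choose the next points successively so that, for $l\in B_j$, the integrals of $\delta_m(x,\cdot)$ over $A_{2l-1}$ and $A_{2l}$ are
$$\beta(v_{nl}^++p_n)/b_n\qquad\text{and}\qquad\beta(v_{nl}^-+p_n)/b_n.$$
These numbers are positive and their total is at most $\kappa^2/3$. So the cells fit into the middle third, and each has length at most $2\beta/(\kappa mb_n)$. Space the remaining points, of which there are at least $n/2$, equally up to $1$. The equally spaced cells have length at most $8/n\le8/(mb_n)$. Hence the design is admissible.

Form a second design by interchanging $v_{nl}^+$ and $v_{nl}^-$. Only the points $x_{2l-1}$, $l\in B_j$, move. The two values of $R_{nm}(x)$ differ by $\beta b_n^{-1}\sum_lv_{nl}X_l$, and (3.8) follows.

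*Step 2.* We show that $\liminf b_n/\log n>0$ in case (i) as well. Suppose not, and choose $\eta>0$ with $\pi_0^\eta\ge2^{-1/2}$. Since $b_n\le4b_k$ for $k\le n\le4k$, there are infinitely many $j$ such that $b_n\le\eta j$ for all $n$ attached to $B_j$.

For each large such $j$ take $[2^{j/2}]$ of these $n$. Let their vectors $v_n$ be the indicators of disjoint subsets of $B_j$ of sizes $[b_n]$, and let all other $v_n$ vanish. The events that $X_l>\tau$ throughout such a subset are independent and have probabilities at least $2^{-j/2}$. So infinitely many of them occur w.p.1. On each of them $\sum_l v_{nl}X_l\ge\tau c_n/(2\rho_1)$, which contradicts (3.8).

*Step 3.* Let $\xi_{nl}$ be independent $p_n$-selectors, independent of the errors, and put $S_n=\sum_{l\in B_j}\xi_{nl}X_l$. We have $P(\sum_l|\xi_{nl}|>Kb_n)\le e^{-(K-2)b_n}$, which is summable for large $K$. By (3.8), Fubini's theorem and the zero-one law, $\Lambda=\limsup|S_n|/c_n$ is w.p.1 a constant. It is zero in case (i) and finite in case (ii).

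Take $\varepsilon>2\Lambda$ and consider the independent events
$$E_j=\{\|(X_l)_{l\in B_j}\|_{2^j}>16\varepsilon c_{2^j}\}.$$
Write $P_\xi$ and $E_\xi$ for probability and expectation given the errors. Let $n$ be attached to $B_j$, and put $\ell=\varepsilon c_n/2$ and $\theta=\log n/(2\ell)$. On $E_j$, (3.3) gives $\|(X_l)_{l\in B_j}\|_n>2\ell$, so that
$$E_\xi e^{\theta S_n}>n\ge2e^{\theta\ell}.$$
If $|X_l|\le\ell$ throughout $B_j$, Lemma 3.1 implies $P_\xi(|S_n|>\ell)>1/(2n)$. Otherwise symmetry gives $P_\xi(|S_n|>\ell)\ge p_n/2\ge1/(2n)$.

Given the errors, the $S_n$ are independent. If infinitely many $E_j$ occurred with positive probability, the Borel–Cantelli lemma would give $\Lambda\ge\varepsilon/2$. Hence $\sum P(E_j)<\infty$, and so $w(X)\le32\Lambda$. Both assertions now follow from Lemma 3.2. ∎

On the equidistant design the weights cannot be chosen separately for each $n$, because one function $\delta_m$ serves many sample sizes. We shall show that a single random function produces almost uncorrelated sums for different $n$. The tool is the following lemma, proved by a standard interpolation.

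**LEMMA 3.4.** *Let $\xi_k$ be independent $q_k$-selectors, and let $h$ have two bounded derivatives. For finite vectors $u,u'$,*
$$\Big|\mathrm{Cov}\Big(h\big(\textstyle\sum\xi_ku_k\big),h\big(\sum\xi_ku_k'\big)\Big)\Big|\le C\Big|\sum q_ku_ku_k'\Big|+C\sum|u_ku_k'|(|u_k|+|u_k'|),$$
*where $C$ depends only on $h$.*

PROOF. Independently for each $k$, let $\xi_k^s$ equal $\xi_k$ with probability $s$ and an independent copy of $\xi_k$ otherwise. Put $T=\sum\xi_ku_k$, $T'=\sum\xi_k^su_k'$ and $\Phi(s)=Eh(T)h(T')$. The covariance is $\Phi(1)-\Phi(0)$. Let $T_k,T_k'$ be the sums without their $k$th terms. Then
$$\Phi'(s)=\sum_kE\,\mathrm{Cov}_{\xi_k}\big(h(T_k+\xi_ku_k),h(T_k'+\xi_ku_k')\big).$$
By Taylor's formula the $k$th term is $q_ku_ku_k'Eh'(T_k)h'(T_k')$, with error at most $C|u_ku_k'|(|u_k|+|u_k'|)$. Replacing $T_k,T_k'$ by $T,T'$ causes an error of the same order. The remaining expectation is bounded and does not depend on $k$. ∎

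**THEOREM 3.3.** (Necessity for the equidistant design) *Assume (1.1) and (2.1) with $b_n=n/m(n)$. Suppose that $m(Kn)>m(n)$ for some integer $K$ and all large $n$. Let $x_i=i/n$ and $0<x<1$.*

(i) *If $R_{nm(n)}(x)=o(\rho_n)$ w.p.1 for every delta sequence, then S($\varepsilon$) holds for all $\varepsilon>0$.*

(ii) *If $\liminf b_n/\log n>0$ and $R_{nm(n)}(x)=O(\rho_n)$ w.p.1 for every delta sequence, then S($\varepsilon$) holds for some $\varepsilon>0$.*

PROOF. Throughout, $N=2^j$ with $j$ large, and "summable" refers to $j$. Note that $m(n)$ is nondecreasing by (2.1).

*Step 1: test functions.* Let bounded functions $f_m$ on $J$ satisfy A(i), A(iii) and A(iv) at $x$. Take any delta sequence and replace $\delta_m(x,\cdot)$, at this one point $x$, by $(1-\int f_m)\delta_m(x,\cdot)+f_m$. The result is again a delta sequence. Applying the hypothesis to both sequences, and to both $(Z_i)$ and $(Z_i')$, we find that
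$$\limsup_n\rho_n^{-1}\Big|\sum_iX_i\int_{A_i}f_{m(n)}\Big| \tag{3.9}$$
is w.p.1 zero in case (i) and finite in case (ii).

Our first choice is the box $f_m=mI_{(x-1/m,x]}$, for $m>1/x$.

The other choices concern the $j$ with $m(N)\le N^{1/6}$. For such $j$ put $p=1/m(N)$. The intervals $H_k=(4k/N,(4k+2)/N]$ contained in $(3x/4,x]$ are called *teeth*. A tooth is *inner* if it lies in $(x-\sqrt p,x]$. Let $q_k=p^{1/2}$ for inner teeth and $q_k=p^{3/2}$ for the others. Define
$$F_j=m(N)\sum_k\xi_kI_{H_k},$$
where the $\xi_k$ are $q_k$-selectors, independent over all $k$ and $j$ and independent of the errors. Also put
$$\mathcal N_j=\{N+\lceil8/x\rceil r:\ 1\le r\le\lceil N^{1/4}\rceil\}.$$

By Chebyshev's inequality and the Borel–Cantelli lemma, w.p.1 for large $j$ at most $Np$ inner teeth and at most $Np^{3/2}$ other teeth have $\xi_k\ne0$. Then $\int|F_j|\le4$, and the part of this integral outside $(x-\sqrt p,x]$ is at most $2\sqrt p$.

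Choose $d$ with $2^{d-1}\ge K$. As $j$ runs through one residue class modulo $d$, the sets $\{m(n):n\in\mathcal N_j\}$ are disjoint. We may therefore set $f_{m(n)}=F_j$ for $n\in\mathcal N_j$, and $f_m=0$ for all other $m$. This gives $d$ random sequences to which (3.9) applies, by Fubini's theorem. For these we take the upper limit only along the sets $\mathcal N_j$ concerned.

Different $j$ involve disjoint sets of the $X_i$. By the zero-one law all $d+1$ upper limits are constants. Fix $\varepsilon$ larger than all of them, with $\varepsilon<\tau/\rho_1$ in case (i), and put $t_n=2\varepsilon c_n$. By Lemma 3.2 it suffices to show that
$$P(W_N(X)>C\varepsilon)\ \text{ is summable}. \tag{3.10}$$

*Step 2: consequences of the box.* For the box, the sum in (3.9) equals $b_n^{-1}\sum v_{ni}X_i$, where $v_{ni}$ is the length of $(i-1,i]\cap(nx-b_n,nx]$. At least $[b_n]$ of the $v_{ni}$ are $\ge1/2$. Put $\pi_n=P(|\sum v_{ni}X_i|>\varepsilon c_n)$, which tends to $0$. Lévy's inequality and the contraction principle give, for large $n$,
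$$b_nP(|X|>t_n)\le8\pi_n,\qquad P\Big(\Big|\sum_{i\le[b_n]}X_iI(|X_i|\le y)\Big|>t_n\Big)\le2\pi_n\quad(y>0). \tag{3.11}$$

Define $n_{k+1}=n_k+\lceil4b_{n_k}/x\rceil$, starting from a large $n_1$. Then $n_{k+1}\le2n_k$, so $b_{n_{k+1}}\le2b_{n_k}$, and the sums belonging to different $n_k$ use disjoint indices. Hence $\sum\pi_{n_k}<\infty$.

The gaps between the $n_k$ in $[N,2N)$ are $o(N)$, so the corresponding $b_{n_k}$ add up to at least $xN/10$. Among these $n_k$ let $n(j)$ minimize $\pi_{n_k}/b_{n_k}$. Then
$$\sum_jm(n(j))\,\pi_{n(j)}<\infty. \tag{3.12}$$
By (3.11) and $t_{n(j)}\le2t_N$,
$$n(j)P(|X|>t_{n(j)})\quad\text{and}\quad NP(|X|>2t_N)\quad\text{are summable}. \tag{3.13}$$
Finally, apply Lemma 3.1 to the sum in (3.11), with $n=N$, $y=\ell=2t_N$ and $\theta=1/\ell$. Since $\cosh s\ge1+s^2/2$, we obtain
$$EX^2I(|X|\le2t_N)\le Ct_N^2/b_N. \tag{3.14}$$

*Step 3: the case $m(N)>N^{1/6}$.* Write $n=n(j)$. By (3.12), $\pi_n=o(n^{-1/6})$. We have $b_n\ge\eta\log n$ for some $\eta>0$ independent of $\varepsilon$. This is assumed in case (ii), and in case (i) it follows from $\pi_n\ge\pi_0^{3b_n}$.

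Let $X^*=XI(|X|\le t_n)$ and $\theta=\log n/(12t_n)$. Lemma 3.1 and (3.11) give $(E\cosh\theta X^*)^{[b_n]}\le n$. Hence $E\cosh\theta X^*-1\le C\log n/b_n$, and
$$E\exp\sum_{i\le n}\phi_{p_n}(\theta X_i^*)=\{1+p_n(E\cosh\theta X^*-1)\}^n\le n^C.$$
By Markov's inequality and (3.2),
$$P(W_n(X)>C\varepsilon)\le nP(|X|>t_n)+1/n.$$
Since $W_N\le2W_n$, (3.13) proves (3.10) for these $j$.

*Step 4: decorrelation when $m(N)\le N^{1/6}$.* Write $t=t_N$, and now let $X_i^*=X_iI(|X_i|\le2t)$. For $n\in\mathcal N_j$ put
$$u_{nk}=\frac nt\sum_i|A_i\cap H_k|X_i^*,\qquad S_n=\sum_k\xi_ku_{nk}.$$
By the choice of $\varepsilon$, the independence over $j$ and (3.13),
$$P\Big(\max_{n\in\mathcal N_j}|S_n|>1\Big)\ \text{ is summable}. \tag{3.15}$$

Every tooth contains a whole cell $A_i$, and no cell meets two teeth. For fixed $n$ the $u_{nk}$ are therefore independent and symmetric. Using also (3.14), we have
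$$|u_{nk}|\le8,\qquad Eu_{nk}^2\le CN^{-5/6},\qquad P(|u_{nk}|>s)\ge\tfrac12P(|X^*|>st). \tag{3.16}$$

Let $n<n'$ belong to $\mathcal N_j$. The left end of $n'H_k$ exceeds that of $nH_k$ by at least $6$, and $nH_k$ has length at most $4$. So all indices used by $u_{nk}$ precede those used by $u_{n'k}$. For $l>k$, they also precede those used by $u_{nl}$ and $u_{n'l}$. Thus $u_{nk}$ and $u_{n'k}$ are independent, and their products are orthogonal in $k$.

Take a smooth $h$ with $0\le h\le1$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Lemma 3.4 and (3.16) give
$$E\big|\mathrm{Cov}_\xi(h(S_n),h(S_{n'}))\big|\le C\big(N^{1/2}N^{-5/6}+N\,N^{-5/4}\big)\le CN^{-1/4}.$$
Let $\bar h$ be the average of $h(S_n)$ over $\mathcal N_j$. Then $E(\bar h-E_\xi\bar h)^2\le CN^{-1/4}$, and hence
$$P(E_\xi\bar h>N^{-1/10})\le P(\bar h>0)+CN^{-1/20}.$$
This is summable by (3.15).

Call $n$ *bad* if $P_\xi(|S_n|>2)>N^{-1/20}$. When $E_\xi\bar h\le N^{-1/10}$, the proportion of bad $n$ in $\mathcal N_j$ is at most $N^{-1/20}$. The expected proportion is therefore summable. So we can fix a nonrandom $n\in\mathcal N_j$ whose probability $\sigma_j$ of being bad is summable.

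If this $n$ is not bad, apply Lemma 3.1 conditionally on the errors, with $\ell=8$ and $\theta=(\log N)/400$. It gives
$$\sum_k\phi_{q_k}(\theta u_{nk})\le\log N. \tag{3.17}$$

*Step 5: conclusion when $m(N)\le N^{1/6}$.* Put $V_i=\theta X_i^*/t$ and
$$\psi(s)=\min\{\sqrt p(\cosh s-1),1\}\le2\phi_{\sqrt p}(s).$$
By (3.17), the sum of $\psi(\theta u_{nk})$ over the inner teeth is at most $2\log N$ with probability tending to one. Its variance does not exceed its mean, so the mean is at most $3\log N$ for large $j$. There are at least $N\sqrt p/5$ inner teeth, and (3.16) gives $N\sqrt p\,E\psi(V_1)\le30\log N$. Since $0\le\sqrt p\,\psi\le1$, the exponential Markov inequality yields
$$P\Big(\sum_{i\le N}\sqrt p\,\psi(V_i)>61\log N\Big)\le1/N. \tag{3.18}$$

There are at least $xN/20$ teeth in all. Split $\{1,\dots,N\}$ into $D=\lceil20/x\rceil$ groups, none larger than the number of teeth, and split each group in two by fair coin tosses. By (3.16), the sum of $\phi_{p^{3/2}}(V_i)$ over any one part is stochastically smaller than the left side of (3.17). Hence
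$$P\Big(\sum_{i\le N}\phi_{p^{3/2}}(V_i)>2D\log N\Big)\le2D\sigma_j. \tag{3.19}$$

Finally,
$$\phi_p(s/2)\le\sqrt p\,\psi(s)+\phi_{p^{3/2}}(s).$$
Indeed, put $y=\cosh(s/2)-1$. If $y\le p^{-1/2}$, the first term on the right is at least $py$. Otherwise $\cosh s-1\ge y^2\ge p^{-1/2}y$, and the second term suffices.

By (3.18), (3.19) and (3.2), $\|(X_i^*)_{i\le N}\|_N\le Ct$ outside an event of summable probability. Together with (3.13), this proves (3.10). ∎

Under some regularity the second series can be dropped.

**COROLLARY 3.1.** *Assume (1.1), (2.1), $E|Z|^\alpha<\infty$ for some $\alpha>1$, and $c_k/\log k\le C_0c_n/\log n$ for $2\le k\le n$. Let $1<r<\alpha$ and $r\le2$.*

*If $(\log n/b_n)^{1-1/r}=o(\rho_n)$, then S($\varepsilon$) holds for all $\varepsilon$ if and only if (2.2) does. If $(\log n/b_n)^{1-1/r}=O(\rho_n)$, the same is true with "some" in place of "all".*

PROOF. Assume (2.2), and let $\nu=\min\{k\ge2:|Z|\le\varepsilon c_k\}$. Then $E\nu<\infty$, so $M=E|Z|^r\nu^{1-r/\alpha}$ is finite by Hölder's inequality. Take $L\ge C_0/(1-r/\alpha)$ and put
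$$V=\frac{ZI(|Z|\le\varepsilon c_n)\log n}{L\varepsilon c_n}.$$
Then $|V|\le(1-r/\alpha)\log\nu$. Since $\cosh s-1\le|s|^re^{|s|}$,
$$n\log Ee^{\phi_{p_n}(V)}\le M(L\varepsilon)^{-r}\rho_n^{-r}(\log n/b_n)^{r-1}\log n.$$
This is eventually at most $\frac12\log n$, for every such $L$ in the first case and for large $L$ in the second. Hence
$$P(W_n(Z)>L\varepsilon)\le nP(|Z|>\varepsilon c_n)+n^{-1/2}.$$
By (3.4), $w(Z)\le2L\varepsilon$, and Lemma 3.2 applies. ∎

*Remark.* Let $m(n)=[n^q]$ with $0<q<1$, and let $0\le s<(1-q)/2$. Then $R_{nm(n)}(x)=o(n^{-s})$ w.p.1 for all delta sequences and all designs of mesh $O(1/n)$ if and only if $E|Z|^\alpha<\infty$ for $\alpha=1/(1-q-s)$. To see this, take $(1-q)\alpha<r<\min(\alpha,2)$ in Corollary 3.1. The case $s=0$ contains Theorem 3.2 of Isogai (1990). The sufficiency for these power rates is also obtainable from Li et al. (1995).

## 4. Examples

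Finitely many terms of the sequences in (2.1) are irrelevant, so we specify them only for large $n$.

**(1) The usual methods.** The histogram with $m$ equal cells satisfies Condition B, and $J$ is regular for it. At interior points Condition B also holds for the kernel $\sin^2m(x-u)/\{\pi m(x-u)^2\}$. It holds for $mK(m(x-u))$ whenever $K$ is bounded below by a positive constant on some interval. For each of these methods, Theorems 3.1 and 3.2 give the exact condition over all admissible designs.

**(2) A rate determined by the second series.** Let $P(|Z|>y)\sim y^{-2}$, as for Student's law with two degrees of freedom. For $0<\beta<1$ take
$$m(n)=[(\log n)^\beta],\qquad b_n=n(\log n)^{-\beta},\qquad\rho_n=n^{-1/2}(\log n)^{1+\beta/2}.$$
Then $c_n=\sqrt{b_n}\log n$, and (2.2) holds for all $\varepsilon$.

Put $V=\phi_{p_n}\big(ZI(|Z|\le c_n)/(\varepsilon\sqrt{b_n})\big)$. Using (3.1) and $\phi_p(s)\le ps^2$ for $|s|\le1$, we find for fixed $\varepsilon$ and large $n$
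$$C^{-1}\varepsilon^{-2}\log n\le nEV\le C\varepsilon^{-2}\log n,\qquad nEV^2=O((\log n)^\beta\log\log n).$$
Also $nP(|Z|>c_n)=O((\log n)^{\beta-2})$. Chebyshev's inequality along $n=2^j$ now gives $0<w(Z)<\infty$. Thus $R_{nm(n)}(x)=O(\rho_n)$ w.p.1 for all delta sequences and admissible designs, and $O$ cannot be replaced by $o$.

**(3) Kernels succeed and a delta sequence fails.** Let $x_i=i/n$, $0<x<1$ and $\rho_n=1$. Put
$$N_j=2^{4^j},\qquad m_j=2^{j^2},\qquad y_j=N_j/(jm_j).$$
For $j\ge3$ let $P(Z=y_j)=P(Z=-y_j)=j/(2N_j)$, with the remaining mass at $0$. For $N_j\le n<N_{j+1}$ let $m(n)=m_j+[\log_2n]$ and $b_n=n/m(n)$. Then $m_j\le m(n)\le2m_j$, $m(2n)>m(n)$ and $b_n=n^{1-o(1)}$.

For large $j$, the inequality $\varepsilon b_n<y_j$ forces $n<N_j$, and hence $n<2m_{j-1}y_j/\varepsilon$. Since $\sum m_{j-1}/m_j<\infty$, (2.2) holds for every $\varepsilon$.

Now take $n=N_j$. With probability tending to one, at least $j/2$ of $|Z_1|,\dots,|Z_n|$ equal $y_j$. By (3.1), $\phi_{p_n}(4j^{-1}\log n)\ge3j^{-1}\log n$ for large $j$. On this event, therefore,
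$$\|(Z_i)_{i\le n}\|_n>jy_j/4\ge b_n/4.$$
So $w(Z)\ge1/4$, and (2.3) fails for small $\varepsilon$. By Theorem 3.3, some delta sequence estimator is not strongly consistent at $x$, even for $g=0$.

On the other hand, consider a bounded kernel with compact support and integral one, used with bandwidth $1/m(n)$. Its weights are $O(1/b_n)$ and are carried by $O(b_n)$ consecutive indices. For $N_j\le n<N_{j+1}$ we split the errors into three parts.

The errors with $|Z_i|<y_j$ are symmetric and bounded by $n^{1/4}$. Their contribution tends to $0$ w.p.1 by Hoeffding's inequality.

Next put $Q_i=m_{k-1}y_k$ if $|Z_i|=y_k$, and $Q_i=0$ if $Z_i=0$. Then $EQ_i<\infty$. The errors with $|Z_i|>y_j$ contribute at most $Cn^{-1}\sum_{i\le n}Q_iI(|Z_i|>y_j)$. This tends to $0$ by the strong law.

Finally let $2^lN_j\le n<2^{l+1}N_j$, and cut $\{1,\dots,2^{l+1}N_j\}$ into $2m_j$ equal blocks. The number of $i$ in a block with $|Z_i|=y_j$ is binomial with mean $2^lj/m_j$. It exceeds $\eta2^lj$ with probability at most $(e/(\eta m_j))^{\eta2^lj}$. For every $\eta>0$, these bounds have a finite sum over all blocks, all $l$ and all large $j$. The kernel meets a bounded number of blocks, so this part is eventually at most $C\eta$.

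Hence every such kernel estimator is strongly consistent at $x$ for all bounded $g$ continuous at $x$.
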